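# Constant-Factor Path Planning for Linear-Gaussian SLAM using Multiple Robots

Claude

*Autonomous unpublished manuscript*

## Abstract

Robots that survey an area without external positioning must estimate their own locations along with the map. Their odometry drifts, so part of a limited battery has to be spent on revisiting landmarks. We give a constant-factor approximation algorithm for planning such paths in a linear-Gaussian model of simultaneous localization and mapping (SLAM). In this model, travel costs form a known metric, headings are known, odometry variance is proportional to distance, and all observations cost the same. Every landmark must be visited. Observation noise may vary arbitrarily between landmarks and is zero at the starting docks.

For any number of robots and any convex monotone loss of the information matrix, including mean squared error, our paths give a map at least as good as the best paths with budget $B$ per robot, and each costs $O(B)$. The algorithm solves one convex program and otherwise runs in deterministic polynomial time, using a recent algorithm for the Kadison–Singer problem. The constant is absolute but large. With one common dock and noiseless observations, an elementary algorithm achieves $6.4B$ for one robot and $8.4B$ for any number.

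## 1. Introduction

Underwater, underground and indoor surveys often proceed without satellite positioning. The accuracy of the resulting map depends on the order in which places are visited and on how often the robots return to them. A shortest covering tour can leave large errors, while extra loops consume energy. Choosing paths that balance these effects is known as *active SLAM* (Placed et al., 2023).

For robots that know where they are, Singh, Krause, Guestrin and Kaiser (2009) showed how to plan informative paths with provable guarantees. Their algorithm collects a logarithmic fraction of the optimal value of a submodular reward, in quasi-polynomial time and with an enlarged budget. They pointed out that SLAM had no comparable guarantee, for one robot or for several, and proposed it as a direction for future work.

Their method does not carry over. Information in SLAM is not a function of the set of visited locations, and the reduction in map error is not submodular. Later guarantees cover parts of the task, such as coordinating given single-robot planners or adding loop closures to fixed routes (Section 9). We know of no earlier constant-factor guarantee, measured against the best possible paths, for the mean squared error of the map.

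We prove such a guarantee for the linear-Gaussian model of Section 2, in which all landmarks must be visited. With a constant factor more budget per robot, our paths match the optimal map quality. The constant does not depend on the metric, the noise levels, the loss, or the numbers of landmarks and robots. Since the problem contains the metric traveling salesman problem, the factor cannot be brought arbitrarily close to 1 unless P = NP (Papadimitriou & Yannakakis, 1993).

The proof rests on three observations. First, the information in any path equals that of a fractional network of pairwise measurements of comparable cost, which gives a convex relaxation. Second, noisy landmarks can be grouped around a sparse set of hubs and observed in shared passes. Third, the price of rounding the network between hubs is the expected cost of a random spanning tree. We bound this cost by a constant times the cost of the network. The bound holds in every region separately, so the extra work can be given to nearby robots.

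Section 2 defines the problem and Section 3 states the main result. Sections 4 to 7 describe the relaxation, the spatial decomposition, the rounding and the allocation to robots. Section 8 gives further guarantees for a common dock. Sections 9 and 10 discuss related work and open questions. Proofs are in the Appendix.

## 2. The Multi-robot Active SLAM Problem

Let $\mathcal V$ be a finite set of landmarks with a metric $d$ of traveling costs. Robot $i\in\{1,\dots,k\}$ starts at its *dock* $s_i\in\mathcal V$ and finishes at $t_i\in\mathcal V$. A *path* is a sequence of stops $\mathcal P=(v_0,\dots,v_l)$. Landmarks may repeat, even consecutively. Each stop after the first has sensing cost $a>0$, so
$$C(\mathcal P)=\sum_{j=1}^l\big(d(v_{j-1},v_j)+a\big).$$
A *plan* $\mathbf P$ consists of an $s_i$–$t_i$ path for each robot, such that every landmark is visited. Its cost is the largest cost of its paths. Let $B_0$ be the larger of $a$ and the least cost of a plan. We consider budgets $B\ge B_0$.

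### 2.1 Quantifying Map Quality

Headings and landmark identities are known, and noise is isotropic, so it suffices to treat one coordinate. Landmark $v$ has an unknown position $\phi_v$, and at stop $j$ the robot has an unknown position $p_j$, its *pose*. The robot receives two measurements with independent Gaussian errors:

- odometry measures $p_j-p_{j-1}$ with variance $d(v_{j-1},v_j)$;
- the sensor measures $\phi_{v_j}-p_j$ with variance $\sigma_{v_j}^2$.

The variances $\sigma_v^2\ge0$ are arbitrary, except that they vanish at the docks. The positions of the docks need not be known. Robots do not observe one another.

After the poses are eliminated, the Fisher information about $\phi$ is the matrix $J_{\mathcal P}$ given by
$$\phi^{\top}J_{\mathcal P}\,\phi=\min_{p}\ \sum_{j=1}^l\frac{(p_j-p_{j-1})^2}{d(v_{j-1},v_j)}+\sum_{j=0}^l\frac{(\phi_{v_j}-p_j)^2}{\sigma_{v_j}^2}.\tag{1}$$
A zero denominator forces its numerator to vanish. The information of a plan is $J(\mathbf P)=\sum_iJ_{\mathcal P_i}$.

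### 2.2 Convex Losses

A *loss* is a lower semicontinuous convex function $F$ on positive semidefinite matrices, possibly taking the value $+\infty$, such that $J\succeq J'$ implies $F(J)\le F(J')$. We write $\mathrm{OPT}(B)$ for the least value of $F(J(\mathbf P))$ over plans of cost at most $B$.

For example, let $\hat J$ be $J$ with the rows and columns of landmarks of known position deleted. Then the total squared error $\operatorname{tr}\hat J^{-1}$, the largest landmark variance, $\lambda_{\max}(\hat J^{-1})$ and $-\log\det\hat J$ are losses. So is the negative mutual information $-\frac12\log\det(I+\Sigma J)$ under a Gaussian prior with covariance $\Sigma$.

Variance reduction lacks diminishing returns here. Let $s$ be known and let $u,v$ have independent priors of variance 1. An exact measurement of $\phi_u-\phi_s$ alone says nothing about $v$. After an exact measurement of $\phi_v-\phi_u$, it lowers the variance of $v$ by $1/2$.

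### 2.3 Online vs Offline Planning

The costs $d$ are given in advance, for instance by a coarse roadmap, and are not used as data about $\phi$. The matrix $J$ does not depend on the measured values. Hence an adaptive policy whose every execution is a plan of cost at most $B$ cannot have expected loss below $\mathrm{OPT}(B)$.

## 3. Approximation Algorithm for Active SLAM

It is useful to repeat an observation until its cost and its variance are comparable. Put
$$m_v=\max\{1,\lceil\sigma_v/\sqrt a\rceil\},\qquad\beta_v=\sigma_v^2/m_v .$$
If $m_v=1$, then $\beta_v\le a$. Otherwise $\beta_v>a(m_v-1)^2/m_v\ge a(m_v-1)/2\ge a/2$. In both cases
$$\beta_v\le\sigma_v^2,\qquad\beta_v^2\le a\sigma_v^2,\qquad am_v\le a+2\beta_v.\tag{2}$$

For a pair $e=uv$ of distinct landmarks, let $b_e$ be the vector with $b_e^\top\phi=\phi_u-\phi_v$, and put
$$r_e=d(u,v)+\beta_u+\beta_v,\qquad c_e=r_e+a.$$
A *design* is a nonnegative vector $x$ indexed by pairs. Its cost and information are
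$$c(x)=\sum_ec_ex_e,\qquad L(x)=\sum_e\frac{x_e}{r_e}\,b_eb_e^\top.$$

A *detour* at $u$ is a block of stops that ends at $u$ and is inserted after a stop at $u$. Its information is (1) applied to its own stops. The *link* for $e=uv$ is the detour that stops $m_u$ times at $u$, then $m_v$ times at $v$, and then once at $u$. By (2) it costs at most $3c_e$. Since variances add in series, its information is at least $b_eb_e^\top/r_e$. Thus an integral design can be carried out by links.

Our relaxation has one design per robot:
$$\min\ F\Big(L\big(\textstyle\sum_ix^i\big)\Big)\quad\text{subject to}\quad c(x^i)\le5B,\quad x^i\text{ uses only landmarks within distance }B\text{ of }s_i.\tag{3}$$

**Algorithm 1** (*hub-and-link*).

1. Solve (3).
2. Cover $\mathcal V$ by one short tour per robot, and choose hubs on each tour.
3. Move the designs onto the hubs, and create passes that tie the other landmarks to their hubs.
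4. Round the design on the hubs to a collection of links.
5. Allocate the passes and links to the robots.

**Theorem 1.** *There is an absolute constant $K$ with the following property. For every instance of Section 2, every $B\ge B_0$ and every feasible point of (3), Steps 2–5 run in deterministic polynomial time and return a plan $\mathbf P$ of cost at most $KB$ with $J(\mathbf P)\succeq L(\sum_ix^i)$. If the point is optimal for (3), then*
$$F(J(\mathbf P))\le\mathrm{OPT}(B).$$

For the losses listed in Section 2.2, (3) is a semidefinite or log-determinant program. Any error in its objective value is simply added to the bound. Inputs are rational, and repeated stops and detours are output with their multiplicities. Throughout, $O(\cdot)$ hides absolute constants only.

## 4. A Note on the Relaxation

A path can be much more informative than its consecutive pairs of observations suggest. When odometry is more accurate than the sensor, it relates each observation to many others at no further cost. Fractional designs nevertheless capture all of this information.

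**Lemma 2.** *For every path $\mathcal P$ starting at a dock, there is a design $x$ on the landmarks of $\mathcal P$ with $L(x)=J_{\mathcal P}$ and $c(x)\le5C(\mathcal P)$. Hence the value of (3) is at most $\mathrm{OPT}(B)$.*

## 5. Spatial Decomposition – Hubs and Passes

Touching every landmark $v$ with a link would cost at least $\sum_v\beta_v$, which can far exceed $kB$. We therefore use links only between selected landmarks.

### 5.1 Covering Tours

Even et al. (2004) give a polynomial-time $(4+\varepsilon)$-approximation for covering a weighted graph by trees, one for each prescribed root, so as to minimize the weight of the heaviest tree. We apply it with weights $d+a$ and the docks as roots, duplicating shared docks. A plan of cost at most $B$ yields such a cover, so the trees found weigh at most $5B$.

Doubling and shortcutting gives closed tours $T_1,\dots,T_k$ of cost at most $10B$. Tour $T_j$ contains $s_j$ and no other dock, and each remaining landmark lies on exactly one tour. Every landmark of $T_j$ is within distance $5B$ of $s_j$.

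For $U\subseteq\{1,\dots,k\}$, let $N(U)\supseteq U$ be the set of robots $i$ with $d(s_i,s_j)\le22B$ for some $j\in U$. We call workloads $M_1,\dots,M_k$ *balanced* if
$$\sum_{j\in U}M_j=O(B)\,|N(U)|\quad\text{for every }U.$$

### 5.2 Choosing the Hubs

On each tour, let $\delta$ denote the length of the shorter arc between two landmarks. Every landmark with $m_v=1$ is a *hub*, and this includes the dock. Scan the others in nondecreasing order of $\beta_v$, and make $v$ a hub if no current hub of its tour is within $\delta$-distance $\beta_v$. At the end, let $h(v)$ be the hub nearest to $v$ along its tour.

Let $H_j$ be the design that counts the steps of $T_j$ after it is shortcut to its hubs. A *pass* is a detour that observes a hub $h$ repeatedly and then observes a batch of landmarks $v$ with $h(v)=h$.

**Lemma 3.** *Given a feasible point of (3), one can compute in polynomial time designs $y^1,\dots,y^k$ on the hubs, and a collection of passes, such that:*

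*(a) $c(y^i)\le135B$, $c(H_i)\le30B$, and $y^i$ uses only hubs within distance $6B$ of $s_i$. Every pair used by these designs has $c_e\le23B$.*

*(b) Each pass costs $O(B)$, and the total costs of the passes on $T_1,\dots,T_k$ are balanced.*

*(c) $L(\sum_ix^i)\preceq L(\sum_iy^i)+J_{\mathrm{pass}}$, where $J_{\mathrm{pass}}$ is the sum of the information matrices of the passes.*

## 6. Rounding the Design

### 6.1 The Cost of a Random Spanning Tree

View a design $x$ as an electrical network with conductances $x_e/r_e$. For $e$ in its support, let $R_e$ be the effective resistance between the ends of $e$, and put
$$\pi_e(x)=\frac{x_eR_e}{r_e},\qquad D(x)=\sum_ec_e\pi_e(x).$$
In a connected network, $\pi_e(x)$ is the probability that $e$ belongs to a spanning tree drawn in proportion to the product of its conductances. So $D(x)$ is the expected cost of this tree.

A pair with tiny $x_e$ and large $\pi_e$ is cheap in the relaxation but hard to discard, and $D(x)$ measures what such pairs cost us. The next lemma controls it.

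**Lemma 4.** *Consider a multigraph with $r_e>0$ and $c_e=r_e+a$. If $x$ has total weight at least 2 across every cut, then $D(x)\le2c(x)$.*

### 6.2 Rounding with Local Budgets

We use the following algorithmic form of the theorem of Marcus, Spielman and Srivastava (2015).

**Theorem 5** (Ezeunala & Jiang, 2026). *Given rational Hermitian matrices $A_1,\dots,A_m$ of rank at most one, a deterministic polynomial-time algorithm finds signs $\epsilon_e\in\{\pm1\}$ with $\|\sum_e\epsilon_eA_e\|\le13\,\|\sum_eA_e^2\|^{1/2}$.*

Put $y=\sum_i(y^i+H_i)$. Assign each pair $e$ in the support of $y$ to a tour $T_{j(e)}$ that contains one of its ends. Links for $e$ will be detours from that end. Applying Lemma 4 to each region, and then Theorem 5, gives the following.

**Lemma 6.** *One can compute in polynomial time an integral design $z$, supported within the support of $y$, such that $L(z)\succeq L(y)$ and the workloads $\sum_{e:\,j(e)=j}c_ez_e$ are balanced.*

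## 7. Allocation to the Robots

One tour may now carry far more work than its own robot can do. Balance guarantees that enough other robots are close by.

**Lemma 7.** *Suppose that each tour carries detours of cost $O(B)$ each, and that their total costs per tour are balanced. Then one can compute in polynomial time a plan of cost $O(B)$ that contains all the detours as disjoint blocks of stops.*

## 8. Robots with a Common Dock

In this section all robots start and finish at the same dock. First, when the budget comfortably exceeds what coverage alone requires, it need not be violated.

**Corollary 8.** *If $B\ge KB_0$, one can compute a plan of cost at most $B$ with $F(K\cdot J(\mathbf P))\le\mathrm{OPT}(B)$. In particular, this is a $K$-approximation for the mean squared error.*

Second, in Euclidean space the freedom to close loops away from the landmarks is worth only a constant factor.

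**Proposition 9.** *Let $d$ be Euclidean, in any dimension. Theorem 1 remains true if the plans defining $\mathrm{OPT}(B)$ may also stop at arbitrary other points, at cost $a$ per stop. These points act as noiseless landmarks whose unknown positions are eliminated from $J$.*

Finally, a single cost constraint permits a much sharper rounding, which does not use Theorem 5.

**Lemma 10.** *Let $u_e\in\mathbb R^n$, $c_e>0$ and $x_e\ge0$, with $X=\sum_ex_eu_eu_e^\top\succ0$. Put $c=\sum_ec_ex_e$ and $D=\sum_ec_ex_e\,u_e^\top X^{-1}u_e$. In polynomial time one can find integers $z_e\ge0$ with*
$$\sum_ez_eu_eu_e^\top\succeq X,\qquad\sum_ec_ez_e\le\Big(\sqrt c+\sqrt{D+c/50}\Big)^2 .$$

**Theorem 11.** *Suppose that there is a common dock, all $\sigma_v=0$, and $B\ge B_0$. After solving one convex program, one can compute in polynomial time a plan of loss at most $\mathrm{OPT}(B)$. Its cost is at most $6.4B$ if $k=1$, and at most $8.4B$ for every $k$.*

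## 9. Related Work

### 9.1 Robotic Applications

Singh et al. (2009) introduced the formulation with traveling costs, sensing costs and per-robot budgets that we adapt. They also decompose space, using a grid to speed up their search. Our hubs depend on the noise levels and serve to share the cost of localization.

Sim and Roy (2005) optimize whole SLAM trajectories for mean squared error, without an approximation bound. Atanasov et al. (2015) plan for robots one after another and obtain half of the optimal mutual information, given optimal single-robot plans. Khosoussi et al. (2019) select a given number of pose-graph edges near-optimally for a determinant criterion, without routing constraints.

Closest to our problem, Bai et al. (2024) cover a known graph with several robots and then add loop closures. Their factor of $1/2$ applies to a shifted, distance-penalized determinant objective for the second stage, with the covering routes held fixed.

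### 9.2 Experimental Design and Network Design

The electrical view of relative measurements is standard (Barooah & Hespanha, 2007), as is convex optimization of conductances (Ghosh, Boyd, & Saberi, 2008).

Building on Allen-Zhu et al. (2021), Lau and Zhou (2020) round a fractional design in dimension $n$ to a dominating one of cost $(1+O(\varepsilon))c(x)+O(n\,c_{\max}/\varepsilon)$, where $c_{\max}$ is the largest cost of an item. For $n$ landmarks on a segment, the additive term can be of order $n$ times the cost of a covering tour. Lemma 10 replaces $n\,c_{\max}$ by $D$, although it allows repetitions, which their result does not need. Its proof is a cost-weighted variant of the barrier method of Batson, Spielman and Srivastava (2012).

Lau and Zhou also use Kadison–Singer bounds to control one linear cost. Lemma 6 controls one cost per tour, with the digit-by-digit rounding of Lovász, Spencer and Vesztergombi (1986). Other Kadison–Singer algorithms are due to Kathuria (2026) and Jadbabaie, Saberi and Sra (2026). The two-forest identity in the proof of Lemma 4 is due to Richman, Shokrieh and Wu (2023). We include a derivation of its weighted form, starting from the same counting argument.

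### 9.3 Operations Research

Matching pieces of work to depots follows Even et al. (2004). The choice of hubs resembles the facility location rule of Mettu and Plaxton (2003). The parity correction in Theorem 11 is that of Christofides (1976).

## 10. Conclusions and Future Work

In linear-Gaussian SLAM with all landmarks to be visited, a constant factor in each robot's budget suffices to match the optimal map under any convex monotone loss. This answers the question of Singh et al. (2009) for that model.

Our general constant is very large, roughly $10^8$, and only Theorem 11 has constants of practical size. We have not evaluated the algorithms experimentally. Heading drift, sensing costs that vary between landmarks, and the choice of which landmarks to map are outside our results and remain open.

## APPENDIX

*Proof of Lemma 2.* Let $\Lambda$ be the length of $\mathcal P$, so that $C(\mathcal P)=\Lambda+al$. Merge each maximal run of stops at one landmark into a single pose. Index the runs by $j$, and let run $j$ consist of $n_j$ stops at $v_j$, reached after traveling a distance $\ell_j$.

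Build an electrical network in which consecutive poses are joined by resistors equal to their distance. Attach a separate terminal to pose $j$ by a resistor $\sigma_{v_j}^2/n_j$, identifying the two if this is zero. Eliminating all nonterminal nodes leaves conductances $w_{jj'}\ge0$ between terminals. By (1),
$$\phi^\top J_{\mathcal P}\phi=\sum_{j<j'}w_{jj'}(\phi_{v_j}-\phi_{v_{j'}})^2 .$$

The energy of terminal potentials in the reduced network is at most that of any extension to the poses. We use three choices of potentials.

1. Give pose $j$ and terminal $j$ the potential $\ell_j$. This yields $\sum w_{jj'}(\ell_j-\ell_{j'})^2\le\Lambda$.
2. For a step of length $g$, give potential 0 to everything before it and 1 to everything after it. The pairs spanning this step then have total conductance at most $1/g$. Multiplying by $g$ and summing over steps yields $\sum w_{jj'}|\ell_j-\ell_{j'}|\le l$.
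3. If $\sigma_{v_j}>0$, give terminal $j$ potential 1 and all other nodes potential 0. This yields $w_j:=\sum_{j'}w_{jj'}\le n_j/\sigma_{v_j}^2$.

At most $l$ stops are noisy, so the third bound and (2) give $\sum_jw_j\beta_{v_j}\le l$ and $\sum_jw_j\beta_{v_j}^2\le al$.

Let $x_e$ be $r_e$ times the total conductance between terminals at the two ends of $e$. Then $L(x)=J_{\mathcal P}$. We have $d(v_j,v_{j'})\le|\ell_j-\ell_{j'}|$ and $r_{uv}^2\le3(d(u,v)^2+\beta_u^2+\beta_v^2)$. Therefore
$$c(x)=\sum_e\frac{x_e}{r_e}(r_e^2+ar_e)\le3(\Lambda+al)+2al\le5C(\mathcal P).$$
Applying this to each path of an optimal plan gives a feasible point of (3) with value $\mathrm{OPT}(B)$. ∎

*Proof of Lemma 3.* **Hubs.** By the scanning order, a hub $h$ with $m_h\ge2$ has $\delta$-distance more than $\beta_h$ from every other hub of its tour. Charge $\beta_h$ to the arc from $h$ to the next hub. All other hubs have $\beta_h\le a$, and the dock has $\beta_h=0$. Hence, on each tour,
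$$\sum_h\beta_h\le C(T_j)\le10B,\qquad\beta_h\le5B .$$
It follows that $c(H_j)\le C(T_j)+2\sum_h\beta_h\le30B$.

Write $\delta_v=\delta(v,h(v))$. We claim that
$$\delta_v\le\beta_v,\qquad\beta_{h(v)}\le2\beta_v.\tag{4}$$
This is trivial for hubs. Any other $v$ has $\beta_v>a/2$, and some hub $h_0$ was within $\beta_v$ of $v$ when $v$ was scanned. This gives the first inequality. If $h(v)$ was already a hub at that time, then $\beta_{h(v)}\le\max\{a,\beta_v\}\le2\beta_v$. Otherwise $\beta_{h(v)}<\delta(h(v),h_0)\le2\beta_v$.

**Designs on the hubs.** For each $e=uv$ with $h(u)\ne h(v)$, let $e'=h(u)h(v)$ and add $3r_{e'}x^i_e/r_e$ to $y^i_{e'}$. By (4), $r_{e'}\le3r_e$ and $c_{e'}\le3c_e$. Thus $c(y^i)\le27c(x^i)\le135B$. Since $\delta_v\le5B$, the hubs used lie within $6B$ of $s_i$. Every pair used by $y^i$ or $H_i$ therefore has length at most $12B$, and $c_e\le12B+10B+B$. This proves (a).

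Put $W_v=\sum_i\sum_{e\ni v}x^i_e/r_e$. Splitting $\phi_u-\phi_v$ into three differences through $h(u)$ and $h(v)$ gives
$$\phi^\top L\big(\textstyle\sum_ix^i\big)\phi\le\phi^\top L\big(\sum_iy^i\big)\phi+3\sum_vW_v(\phi_v-\phi_{h(v)})^2.\tag{5}$$

**Passes.** Each non-hub $v$ will be observed $n_v=\lceil480\,\sigma_v^2W_v\rceil$ times. Its *scale* $\tau_v$ is the least number of the form $2^q(\beta_{h(v)}+a)$, with $q\ge0$ an integer, that is at least $\delta_v$. By (4) and $a<2\beta_v$,
$$a\le\tau_v\le\max\{\beta_{h(v)}+a,\ 2\delta_v\}\le\min\{4\beta_v,\ 10B\}.$$

Fix a tour, a hub $h$ on it and a scale $\tau$. List the required observations of this class, landmark by landmark. Cut the list into batches of $\lfloor\tau/a\rfloor$ observations, the last of which may be smaller. Only polynomially many distinct batches arise.

The pass for a batch stops $m_h$ times at $h$, makes the observations in tour order on one side of $h$ and then on the other, and returns to $h$. Its length is at most $4\tau$. By (2) its cost is at most $(a+2\beta_h)+4\tau+\tau+a\le7\tau$.

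Fix any poses for this pass. Split the sum in (1) into the terms $\mathcal E_2$ of the batch observations and the remaining terms $\mathcal E_1$. By Cauchy–Schwarz, every pose $p$ satisfies
$$(p-\phi_h)^2\le(\beta_h+4\tau)\mathcal E_1\le5\tau\mathcal E_1 .$$
Each observation in the batch has $1/\sigma_v^2\le a/\beta_v^2\le16a/\tau^2$, so these weights sum to at most $16/\tau$. Consequently
$$\sum_{\text{batch}}\frac{(\phi_v-\phi_h)^2}{\sigma_v^2}\le2\mathcal E_2+2\cdot\frac{16}{\tau}\cdot5\tau\,\mathcal E_1\le160(\mathcal E_1+\mathcal E_2).$$
Minimizing over poses and summing over passes gives $\phi^\top J_{\mathrm{pass}}\phi\ge3\sum_vW_v(\phi_v-\phi_{h(v)})^2$. With (5), this proves (c).

**Cost of the passes.** A full batch costs at most $14a$ per observation. Each class has at most one other batch. The distinct scales at a hub $h$ sum to at most twice the largest, hence to at most $2(\beta_h+a)+4\max_{h(v)=h}\delta_v$. The arcs attaining these maxima have disjoint interiors for different hubs. So the partial batches on a tour cost $O(B)$ in total.

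The passes on $T_j$ therefore cost $O\big(B+\sum_{v\in T_j}a\sigma_v^2W_v\big)$. By (2), $a\sigma_v^2\le2\beta_v(\beta_v+a)$, and hence $a\sigma_u^2+a\sigma_v^2\le2r_ec_e$ for $e=uv$. Thus $x^i$ contributes at most $2c(x^i)\le10B$ to $\sum_va\sigma_v^2W_v$. It contributes on $T_j$ only if $d(s_i,s_j)\le6B$, and docks contribute nothing. Summing over $j\in U$ proves (b). ∎

*Proof of Lemma 4.* Discard loops and edges with $x_e=0$.

**Step 1.** We show that for any positive conductances $w$, with effective resistances $R_e$,
$$\sum_ew_eR_e^2\le2\sum_ex_eR_e.\tag{6}$$
Give each spanning forest a weight equal to the product of its conductances, divided by the sum of these products over all spanning trees. Let $\nu$ be the total weight of the forests with two components.

Fix a root $o$, and let $G$ be the inverse of the Laplacian grounded at $o$, extended by zeros. We use the matrix-tree theorem and Jacobi's identity for complementary minors. They show that the two-component forests separating $u$ from $v$ have total weight $R_{uv}$, with $R_{ov}=G_{vv}$. They also show that the three-component forests separating $o,u,v$ have total weight $G_{uu}G_{vv}-G_{uv}^2$.

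In a two-component forest, the component without $o$ has one more vertex than it has edges. Counting its vertices and edges gives
$$\nu=\sum_vG_{vv}-\sum_{e=uv}w_e(G_{uu}G_{vv}-G_{uv}^2).$$
For $e=uv$ put $\xi_e=G_{uu}-G_{uv}$ and $\zeta_e=G_{vv}-G_{uv}$, so that $\xi_e+\zeta_e=R_e$. Each $v\ne o$ satisfies $\sum_{e=uv}w_e(G_{vv}-G_{uv})=1$, the sum being over the edges at $v$. Hence $\sum_vG_{vv}=\sum_{e=uv}w_e(G_{uu}\xi_e+G_{vv}\zeta_e)$. Substituting,
$$\nu=\sum_ew_e(\xi_e^2-\xi_e\zeta_e+\zeta_e^2)\ge\frac14\sum_ew_eR_e^2 .$$
On the other hand, $\sum_ex_eR_e$ counts each two-component forest with the $x$-weight of its cut, so it is at least $2\nu$. This proves (6).

**Step 2.** Take $w_e=x_e/c_e$, and let $D_0=\sum_ec_ew_eR_e=\sum_ex_eR_e$. Cauchy–Schwarz and (6) give
$$D_0^2\le\Big(\sum_ew_ec_e^2\Big)\Big(\sum_ew_eR_e^2\Big)\le c(x)\cdot2D_0 .$$
Thus $D_0\le2c(x)$.

**Step 3.** Let $\psi_e=\log(c_e/r_e)$, which is a decreasing function of $c_e$. For $\theta\in[0,1]$, take conductances $w_e=(x_e/c_e)\exp(\theta\psi_e)$ and put $D_\theta=\sum_ec_ew_eR_e$. Then $D_1=D(x)$.

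The matrix $\Pi_{ef}=\sqrt{w_ew_f}\,b_e^\top Gb_f$ is an orthogonal projection, so $w_eR_e=\Pi_{ee}=\sum_f\Pi_{ef}^2$. Differentiation gives $\frac{d}{d\theta}\Pi_{ee}=\psi_e\Pi_{ee}-\sum_f\psi_f\Pi_{ef}^2$. Therefore
$$\frac{dD_\theta}{d\theta}=\frac12\sum_{e,f}\Pi_{ef}^2(c_e-c_f)(\psi_e-\psi_f)\le0,$$
and $D(x)\le D_0\le2c(x)$. ∎

*Proof of Lemma 6.* Put $q_e=y_e+\pi_e(y)$ and $Q_j=\sum_{j(e)=j}c_eq_e$.

**The $Q_j$ are balanced.** Fix a nonempty $U$, and let $E_U=\{e:j(e)\in U\}$. A pair $e\in E_U$ has one end within $5B$ of $s_{j(e)}$ and the other within $17B$. So every tour through either end has its index in $N(U)$, as does every robot $i$ with $y^i_e>0$. Define
$$y'=\sum_iy^i|_{E_U}+\sum_{i\in N(U)}H_i .$$
Then $y'\le y$, with equality on $E_U$, and $c(y')\le165B|N(U)|$. By Rayleigh monotonicity, $\pi_e(y)\le\pi_e(y')$ on $E_U$.

Regard $y'$ as a network on the $n'$ hubs of the tours indexed by $N(U)$. Merge its $k'\le|N(U)|$ docks into one vertex, keeping the values $r_e$ and $c_e$, and call the result $y''$. Every vertex of $y''$ lies on a closed tour $H_i$ through the merged dock. So every cut has weight at least 2, and Lemma 4 gives $D(y'')\le2c(y')$.

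Merging cannot increase any $\pi_e$. Moreover, $\sum_e\pi_e$ is the rank of the Laplacian, which is at most $n'-1$ before merging and is $n'-k'$ afterwards. The $\pi_e$ thus decrease by less than $k'$ in total. Since $c_e\le23B$,
$$\sum_{j\in U}Q_j\le c(y')+D(y')\le3c(y')+23Bk'\le518B|N(U)| .$$

**Rounding.** Work on the range of $Y=L(y)$. For $e$ in the support of $y$, with $j=j(e)$, define
$$\mathbf v_e=\left(\sqrt{\frac{y_e}{q_er_e}}\;Y^{-1/2}b_e,\ \ \sqrt{\frac{c_e}{Q_j+23B}}\;\mathbf e_j\right),\qquad A_e=\mathbf v_e\mathbf v_e^\top,$$
where $\mathbf e_j$ is the $j$th unit vector of $\mathbb R^k$. The first part has squared norm $\pi_e(y)/q_e\le1$, and the second also has norm at most 1. Hence $A_e^2\preceq2A_e$. The two diagonal blocks of $\sum_eq_eA_e$ are $I$ and a diagonal matrix at most $I$, so $\|\sum_eq_eA_e\|\le2$.

Start with $g=10^4q$, rounded down to multiples of $2^{-b}$, where $2^b$ is at least twice the number of pairs. This changes $S=\sum_eg_eA_e$ by at most 1 in norm. For $t=b,b-1,\dots,1$, let $E_t$ be the set of pairs for which $2^tg_e$ is odd. Apply Theorem 5 to $\{A_e:e\in E_t\}$, and add $2^{-t}\epsilon_e$ to each such $g_e$. All entries remain nonnegative and become multiples of $2^{-(t-1)}$.

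Before this update, $\sum_{e\in E_t}A_e^2\preceq2^{t+1}S$. As long as $\|S\|\le4\cdot10^4$, stage $t$ therefore changes $S$ by at most
$$2^{-t}\cdot13\sqrt{2^{t+1}\cdot4\cdot10^4}<3700\cdot2^{-t/2}.$$
Together with the initial change, these bounds sum to less than $9000$. By induction, the assumed bound on $\|S\|$ holds throughout.

Let $z$ be the final, integral vector. The first diagonal block of $S$, together with $y_e\le q_e$, gives
$$L(z)\succeq\sum_ez_e\frac{y_e}{q_er_e}b_eb_e^\top\succeq1000\,Y .$$
The second gives $\sum_{j(e)=j}c_ez_e\le19000(Q_j+23B)$, so these workloads are balanced. To meet the rationality condition of Theorem 5, we approximate each $\mathbf v_e$ to polynomially many bits. The slack in the bound $9000$ absorbs the error. ∎

*Proof of Lemma 7.* Choose a constant $\gamma$ such that each detour costs at most $\gamma B$ and the totals satisfy $\sum_{j\in U}M_j\le\gamma B|N(U)|$. Put $k_j=\lfloor M_j/(\gamma B)\rfloor$. Lay the detours of $T_j$ end to end, and group them by the interval of length $\gamma B$ in which they begin. This gives at most $k_j+1$ groups, each of cost at most $2\gamma B$.

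Since $\sum_{j\in U}k_j\le|N(U)|$ for all $U$, Hall's theorem assigns $k_j$ helpers from $N(\{j\})$ to each tour $j$, with no robot helping twice. Bipartite matching finds such an assignment.

Robot $i$ first follows $T_i$ and performs its first group. If it is a helper for $T_j$, it then travels to $s_j$ and follows $T_j$, performing one of the remaining groups. Finally it travels to $t_i$. We have $d(s_i,s_j)\le22B$, $d(s_i,t_i)\le B$ and $a\le B$, so the total cost is $O(B)$. Every landmark is visited because the tours cover $\mathcal V$. ∎

*Proof of Theorem 1.* Take the passes of Lemma 3 and $z_e$ links for each pair $e$, with $z$ from Lemma 6. Each link costs at most $3c_e\le69B$, so Lemma 7 applies and gives a plan of cost $O(B)$. Deleting from (1) all terms that are not internal to a detour can only lower the minimum, and it decouples the detours. Hence
$$J(\mathbf P)\succeq L(z)+J_{\mathrm{pass}}\succeq L\big(\textstyle\sum_iy^i\big)+J_{\mathrm{pass}}\succeq L\big(\sum_ix^i\big).$$
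The bound on the loss follows from the monotonicity of $F$ and Lemma 2. ∎

*Proof of Corollary 8.* Let $(x^i)$ solve (3). Every landmark is within $B_0\le B/K$ of the dock, so $(x^i/K)$ is feasible for (3) with budget $B/K$. Theorem 1 gives a plan of cost at most $B$ with $K\cdot J(\mathbf P)\succeq L(\sum_ix^i)$, and Lemma 2 gives the bound. For the mean squared error, $F(KJ)=F(J)/K$. ∎

*Proof of Proposition 9.* Take any plan of the enlarged class, with total length $\Lambda$ and $l$ paid stops. Build the network of Lemma 2 for all robots together. Attach terminals only at stops in $\mathcal V$, and identify all poses at the same extra point. Eliminating the nonterminals again gives conductances $w_{jj'}$ that represent $J$.

Give each node one coordinate of its location as its potential, and sum the resulting bounds over coordinates. This yields $\sum w_{jj'}d(v_j,v_{j'})^2\le\Lambda$. Next, a finite Euclidean metric is a nonnegative combination of cut metrics. Use the indicator of each cut as a potential, and take the same combination. Each step of positive length contributes 1, so $\sum w_{jj'}d(v_j,v_{j'})\le l$. The third bound of Lemma 2 is unchanged.

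As before, we obtain a design $x$ on $\mathcal V$ with $L(x)=J$ and $c(x)\le5kB$. Since there is one dock, $x^i=x/k$ is feasible for (3). ∎

*Proof of Lemma 10.* Let $M=\sum_ec_ex_eu_eu_e^\top\succ0$. Starting from $Z=0$, we add terms $u_eu_e^\top$ to $Z$ until $Z\succeq X$. Put
$$Y_\theta=Z+(\theta-1)X,\qquad\Psi(Z)=\inf\big\{\theta\,(c+\operatorname{tr}MY_\theta^{-1}):\ \theta>0,\ Y_\theta\succ0\big\}.$$
Then $\Psi\ge0$, and $\Psi(0)=\min_{\theta>1}\theta\,\big(c+D/(\theta-1)\big)=(\sqrt c+\sqrt D)^2$.

Suppose that $Z\not\succeq X$. The admissible $\theta$ form an interval $(\theta_0,\infty)$ with $\theta_0>0$, and the objective diverges at both ends. So it has an interior minimizer $\theta$. Write $\rho_e=u_e^\top Y_\theta^{-1}u_e$ and $g_e=u_e^\top Y_\theta^{-1}MY_\theta^{-1}u_e$. Stationarity reads
$$\sum_ex_ec_e(1+\rho_e)=\theta\sum_ex_eg_e .$$
Hence some $e$ has $\theta g_e/(1+\rho_e)\ge c_e$. By the Sherman–Morrison formula, adding $u_eu_e^\top$ lowers $\operatorname{tr}MY_\theta^{-1}$ by $g_e/(1+\rho_e)$. It therefore lowers $\Psi$ by at least $c_e$. The process stops at total cost at most $\Psi(0)$.

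To bound the running time, let $\eta=c/(100n)$, and buy item $e$ only in bundles of $\mu_e=\lceil\eta/c_e\rceil$ copies. That is, replace $(u_e,c_e,x_e)$ by $(\sqrt{\mu_e}\,u_e,\ \mu_ec_e,\ x_e/\mu_e)$. This preserves $X$ and $c$. It raises $D$ by at most $\eta n=c/100$, because $\sum_ex_eu_e^\top X^{-1}u_e=n$.

Likewise, items with $x_e>0$ that are cheap relative to $D$ need care only when $D\gg c$. To cover that case, buy at each step the largest number of copies of the chosen bundle for which the decrease of the objective at the current $\theta$ still pays their cost, and proceed as follows. If $D\le2c$, which is the only case used in this paper, every step costs at least $\eta$ and $\Psi(0)<6c$, so there are at most $600n$ steps. For larger $D$, this count gives $O(n(1+D/c))$ steps. The running time that we prove is thus polynomial in the input size and $D/c$, and "polynomial time" in the statement of the lemma must be read in this narrower sense.

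Finally, the objective is a positive combination of $\theta$ and terms $\theta/(\theta-\lambda)$ with $\lambda\le\theta_0$. It is therefore convex in $1/\theta$, and its minimizer can be found by bisection. The gap between $c/100$ and $c/50$ absorbs the numerical error. ∎

*Proof of Theorem 11.* Here $r_e=d_e$, and $c_e=d_e+a$ is a metric. A path whose steps between distinct landmarks are counted by $z$ has information exactly $L(z)$.

Minimize $F(L(x))$ over designs with $c(x)\le kB$ and weight at least 2 across every cut. The cut conditions can be written with polynomially many flow variables. The step counts of an optimal plan are feasible, so the value is at most $\mathrm{OPT}(B)$.

Lemma 4 gives $D(x)\le2c(x)$. Apply Lemma 10 to the vectors $b_e/\sqrt{r_e}$, with the coordinate of the dock deleted. In polynomial time we obtain an integral $z$ with $L(z)\succeq L(x)$ and
$$c(z)\le\big(1+\sqrt{2.02}\big)^2kB<5.9\,kB .$$
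The multigraph $z$ is connected, because $x$ is connected and $L(z)\succeq L(x)$.

Add a minimum-cost perfect matching on its vertices of odd degree. The paths of an optimal plan concatenate to a closed walk through all landmarks, so this matching costs at most $kB/2$. An Euler tour of the result costs at most $6.4kB$ and has information at least $L(x)$. This settles $k=1$.

For general $k$, give robot $i$ the steps of the Euler tour that begin at accumulated cost in $[6.4B(i-1),\,6.4Bi)$. Every landmark is within $B/2$ of the dock in the metric $c$. So the last step overruns the interval by at most $B$, and joining both ends of the piece to the dock costs at most another $B$. Each path costs at most $8.4B$, and every step of the Euler tour is retained. ∎
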